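# Width-Independent Finite-Time Bounds for Neural TD with AMSGrad

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neural temporal-difference learning is usually analyzed for wide networks, but the known bound for its coordinate-wise adaptive version, NTD-AMSGrad, deteriorates as the width $m$ grows. We show that the deterioration is real: with the usual Frobenius-ball constraint, the error can remain constant for $m^{1/4}$ iterations, whatever the initial step size. We then remove it by constraining the same algorithm to a cube. For ReLU networks with at least four layers and Markov observations, the mean squared value error after $T$ iterations is at most an approximation term plus $\tilde O(T^{-1/2}+m^{-1/3})$. The coefficient of $T^{-1/2}$ depends on neither the width nor the input dimension, and this exponent is optimal. The approximation term is still that of the Frobenius ball, because from depth four onward a cube of weight perturbations represents a full ball of the tangent model.

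**Keywords:** Policy evaluation; Temporal difference learning; Deep ReLU networks; AMSGrad; Kashin representation.

## 1. Introduction

Most reinforcement learning methods need an estimate of the discounted reward that a policy will collect [1]. Temporal-difference (TD) learning [2] computes this estimate from a single stream of transitions. In large problems it is combined with a deep network and with an optimizer that rescales each coordinate separately [3].

Nonlinear TD can diverge [4], so its finite-time theory has concentrated on wide networks near initialization. Cai et al. [5] and Cayci et al. [7] treat two layers, the latter with a constraint on each neuron. For deep ReLU networks and Markov data, Xu and Gu [6] obtain a squared error of $\tilde O(\tau T^{-1/2}+m^{-1/6})$, where $\tau$ is a mixing time. Smooth activations allow smaller widths [8, 9], and a rate of $\tilde O(1/T)$ under a spectral gap assumption [9]. None of these algorithms is adaptive.

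Less is known for adaptive steps. Xiong et al. [11] analyze AMSGrad [10] for linear TD. Sun et al. [12] treat deep ReLU networks with one scalar adaptive step and the width error $m^{-1/6}$. Outside reinforcement learning, Yang and Littwin [14] derive infinite-width limits of Adam over a fixed number of steps, and Gao [15] proves convergence of damped Adam for smooth two-layer networks on a finite training set.

The closest work is that of Fu and Wu [13], who introduced NTD-AMSGrad. After averaging over time, their bound consists of terms like those in [6] and, up to constants and a logarithm,
$$\frac{D^2}{\alpha\sqrt T}\sum_i\hat v_{T,i}^{1/2}+\frac{\alpha}{T}\sum_i\Big(\sum_t g_{t,i}^2\Big)^{1/2}.$$
Here $D\asymp m^{-1/2}$ is the $\ell_\infty$ diameter of the constraint set, and $i$ runs over all weights. A network gradient has $\ell_1$ norm of order $m^{3/2}$. For TD errors of order one, the best $\alpha$ therefore leaves a term of order $m/\sqrt T$. This is vacuous at the widths needed to make $m^{-1/6}\le T^{-1/2}$.

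This paper removes that dependence on the width. Its contributions are as follows.

- We prove a width-independent $\tilde O(\sqrt{\tau/T})$ rate for NTD-AMSGrad on a cube. All layers share one step size. No damping constant, eigenvalue bound or relation between the two moment parameters is needed.
- We compete with the ball class used in [6, 13]. In the value error, the width term improves from $m^{-1/6}$ to $m^{-1/3}$, and the approximation factor from $3/(1-\gamma)^2$ to $3/(1-\gamma^2)$.
- We prove that the stationary-point guarantee cannot be made width-independent on the ball itself.

It is well known that cubes suit diagonal adaptive methods [16]. The difficulty is that an inscribed cube is a tiny part of a high-dimensional ball. Our main new ingredient shows that, in function space, a deep network loses only a constant factor of the radius. This is an analogue for tangent features of Kashin's representation [17, 18].

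Section 2 fixes notation, Section 3 gives the algorithm and assumptions, Section 4 states and proves the results, and Section 5 concludes.

## 2. Preliminaries

A fixed policy $\pi$ generates state-action pairs $Y_1,Y_2,\dots$ and rewards $r_t\in[-1,1]$. Given the history up to $Y_t$, the next pair has law $P(Y_t,\cdot)$ and $r_t$ has mean $r(Y_t)$. The initial law is arbitrary. For a discount factor $\gamma\in(0,1)$, the action-value function solves
$$AQ^\pi=r,\qquad A=I-\gamma P .$$

As in [13], the network is
$$f(\theta;x)=\sqrt m\,W_L\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad\sigma(z)=\max\{z,0\},$$
with $W_1\in\mathbb R^{m\times d}$, $W_L\in\mathbb R^{1\times m}$, and the other matrices $m\times m$. The entries of $\theta_0$ are independent $N(0,1/m)$ variables, independent of the trajectory. Put $h_0=x$, $b_L=1$, and for $1\le l<L$,
$$z_l=W_lh_{l-1},\quad h_l=\sigma(z_l),\quad D_l=\operatorname{diag}\mathbf 1\{z_l>0\},\quad u_l=W_{l+1}^\top b_{l+1},\quad b_l=D_lu_l .$$
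Then $\nabla_{W_l}f=\sqrt m\,b_lh_{l-1}^\top$. In the proofs, these symbols refer to $\theta_0$, and a tilde marks their values at another parameter $\theta$.

The arc-cosine functions are
$$\kappa_0(t)=\tfrac12+\tfrac1\pi\arcsin t,\qquad\kappa_1(t)=t\kappa_0(t)+\tfrac1\pi\sqrt{1-t^2}.$$
Both are probability generating functions, and $\kappa_1'=\kappa_0$. Let $\Sigma_0(t)=t$ and $\Sigma_l=\kappa_1\circ\Sigma_{l-1}$. For unit inputs and $t=\langle x,x'\rangle$, the neural tangent kernel is
$$K=2^{1-L}\sum_{l=1}^L\Sigma_{l-1}\prod_{j=l}^{L-1}\kappa_0(\Sigma_{j-1}).\tag{1}$$
We extend it by positive homogeneity and write $\|\cdot\|_K$ for its reproducing kernel Hilbert space norm.

An unmarked norm is Euclidean for vectors and the operator norm for matrices. Unless stated otherwise, $c,C>0$ depend only on $L$ and the moment parameters $\beta_1,\beta_2$, and may change between occurrences.

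## 3. Problem Setup, Algorithm Design, and Assumptions

**Assumption 1.** The feature map satisfies $\|\phi(y)\|\le1$ for every state-action pair $y$.

**Assumption 2.** The chain has an invariant law $\mu$. There are a signed kernel $G$ and a number $\tau\ge1$ such that, for every bounded measurable $q$,
$$(I-P)Gq=q-\mu(q),\qquad\|Gq\|_\infty\le\tau\|q\|_\infty .$$

Every finite irreducible chain qualifies, even a periodic one: take $G=(I-P+\mathbf 1\mu)^{-1}$. A uniformly ergodic chain qualifies with $G=\sum_{j\ge0}(P^j-\mathbf 1\mu)$ and $\tau=4t_{\rm mix}$.

We identify a function of $x$ with its composition with $\phi$, and write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The estimate is $Q_\theta=f(\theta;\cdot)$. All results also hold for the *centered* network $Q_\theta=f(\theta;\cdot)-f(\theta_0;\cdot)$. The linearization, and the approximation error of a constraint set $\mathcal X$, are
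$$\hat Q_\theta=Q_{\theta_0}+\langle\nabla f(\theta_0;\cdot),\theta-\theta_0\rangle,\qquad\varepsilon(\mathcal X)=\min_{\theta\in\mathcal X}\|\hat Q_\theta-Q^\pi\|_\mu .$$
We consider two constraint sets:
$$\mathcal B_R=\{\theta:\max_l\|W_l(\theta)-W_l(\theta_0)\|_F\le Rm^{-1/2}\},\qquad\mathcal C_R=\{\theta:\|\theta-\theta_0\|_\infty\le Rm^{-3/2}\}.$$
The ball $\mathcal B_R$ is the set used in [6], whose radius $R\asymp L^{-9/4}$ is adopted in [13]. For $d\le m$, it contains the cube $\mathcal C_R$.

**Algorithm 1** (NTD-AMSGrad [13]). Fix $\beta_1,\beta_2\in[0,1)$. Set $\theta_1=\theta_0$ and $p_0=v_0=\hat v_0=0$. For $t=1,2,\dots$:

1. $\Delta_t=Q_{\theta_t}(Y_t)-r_t-\gamma Q_{\theta_t}(Y_{t+1})$ and $g_t=\Delta_t\nabla f(\theta_t;\phi(Y_t))$.
2. $p_t=\beta_1p_{t-1}+(1-\beta_1)g_t$.
3. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t$ and $\hat v_t=\max(\hat v_{t-1},v_t)$.
4. $\theta_{t+1}=\arg\min_{\theta\in\mathcal X}\big\{\langle p_t,\theta\rangle+\frac1{2\alpha_t}\sum_i\hat v_{t,i}^{1/2}(\theta_i-\theta_{t,i})^2\big\}$.

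Coordinates with $\hat v_{t,i}=0$ keep their initial values. Step 4 is the weighted projection of $\theta_t-\alpha_tp_t/\sqrt{\hat v_t}$ onto $\mathcal X$. On a cube it is entrywise clipping.

**Definition 1** ([5]). A point $\theta^*\in\mathcal X$ is *stationary* if $\langle A\hat Q_{\theta^*}-r,\hat Q_\theta-\hat Q_{\theta^*}\rangle_\mu\ge0$ for all $\theta\in\mathcal X$.

Such a point exists, since this is a continuous variational inequality on a compact convex set. Its linearization is the fixed point of the projected Bellman operator.

## 4. Convergence Analysis

We state the results first and then prove them. The first lemma extends the classical approximation bound for linear TD (see [4]) to convex classes.

**Lemma 1.** Put $\mathcal E(q)=\langle q,Aq\rangle_\mu$. For all $q\in L^2(\mu)$,
$$2\mathcal E(q)\ge\max\{\|Aq\|_\mu^2,\|A^*q\|_\mu^2\}+(1-\gamma^2)\|q\|_\mu^2 .$$
If $\theta^*$ is stationary and $e=\hat Q_{\theta^*}-Q^\pi$, then $(1-\gamma^2)\|e\|_\mu^2\le\varepsilon(\mathcal X)^2$ and $\|Ae\|_\mu\le2\varepsilon(\mathcal X)$.

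For $R\ge1$, $a>0$, $\omega\in(0,1)$ and $T\ge1$, define
$$\Lambda=1+\log(T/\omega),\qquad B=R+\sqrt\Lambda,\qquad\eta=R^{1/3}m^{-1/6}\sqrt{\log m},$$
$$\mathcal R_T=RB\Big[\Big(\frac1a+\tau a\Big)\frac{\Lambda}{\sqrt T}+\Big(\frac1a+a\Big)\eta^2\Big].$$

**Theorem 1.** Let Assumptions 1 and 2 hold, $L\ge2$, and $m\ge\max\{C,d^2,R^8\log^6m\}$. Run Algorithm 1 on $\mathcal C_R$ with $\alpha_t=aRm^{-3/2}/\sqrt t$. With probability at least $1-\omega-C/m$ over $\theta_0$,
$$\frac1T\sum_{t=1}^T\mathbb E\big[\|\hat Q_{\theta_t}-\hat Q_{\theta^*}\|_\mu^2\,\big|\,\theta_0\big]\le\frac{C}{1-\gamma}\big(\mathcal R_T+R\eta\,\varepsilon(\mathcal C_R)\big).$$

**Theorem 2.** Suppose in addition that $L\ge4$. There is $c_L>0$, depending only on $L$, such that with probability at least $1-\omega-C/m$,
$$\frac1T\sum_{t=1}^T\mathbb E\big[\|Q_{\theta_t}-Q^\pi\|_\mu^2\,\big|\,\theta_0\big]\le\frac{3\,\varepsilon(\mathcal B_{c_LR})^2}{1-\gamma^2}+\frac{C\,\mathcal R_T}{1-\gamma}.$$
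If the network is centered and $\|Q^\pi\|_K\le c_LR$, the first term can be dropped.

For fixed $R$ and $a=\tau^{-1/2}$, we have $\mathcal R_T=\tilde O(\sqrt\tau\,(T^{-1/2}+m^{-1/3}))$. The first part contains no factor depending on $m$, not even a logarithm. The passage from the cube to the ball rests on the next result.

**Theorem 3.** Let $L\ge4$ and $m\ge\max\{C,d\}$, and let Assumption 1 hold. With probability at least $1-C/m$, the following holds for every $R>0$. Suppose that $q=\hat Q_{\theta'}-Q_{\theta_0}$ with $\theta'\in\mathcal B_{c_LR}$, or that $\|q\|_K\le c_LR$. Then some $\theta\in\mathcal C_R$ satisfies
$$\|\hat Q_\theta-Q_{\theta_0}-q\|_\mu\le CR\big((\log m)/m\big)^{1/4}.$$

The last theorem explains why we change the constraint set.

**Theorem 4.** Fix $L\ge3$, $R>0$ and $\beta_1,\beta_2$. There are a one-state problem and $c_0>0$ such that, for all large $m$, the following holds with probability at least $c_0$ over $\theta_0$. We have $\varepsilon(\mathcal B_R)=0$, so that $\hat Q_{\theta^*}=Q^\pi$. Yet for every $\alpha>0$ and $T\le m^{1/4}$, Algorithm 1 on $\mathcal B_R$ with $\alpha_t=\alpha/\sqrt t$ satisfies
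$$\frac1T\sum_{t=1}^T\mathbb E\big[\|\hat Q_{\theta_t}-Q^\pi\|_\mu^2\,\big|\,\theta_0\big]\ge c_0 .$$
The same holds with $Q_{\theta_t}$ in place of $\hat Q_{\theta_t}$.

**Proof of Lemma 1.** Expanding the square gives $2\mathcal E(q)=\|Aq\|_\mu^2+\|q\|_\mu^2-\gamma^2\|Pq\|_\mu^2$, and likewise for the adjoint. Both $P$ and $P^*$ are contractions of $L^2(\mu)$, which proves the first claim. Testing stationarity at a best approximation of $Q^\pi$ gives $\mathcal E(e)\le\|Ae\|_\mu\,\varepsilon(\mathcal X)$. Hence
$$\|Ae\|_\mu^2+(1-\gamma^2)\|e\|_\mu^2\le2\|Ae\|_\mu\,\varepsilon(\mathcal X)\le\|Ae\|_\mu^2+\varepsilon(\mathcal X)^2,$$
and the other two claims follow. ∎

Theorem 1 needs three further lemmas, stated under its conditions on $m$ and $R$. These conditions imply $R/\sqrt m\le\eta^2$ and $\eta\sqrt{\log m}\le1$. Call an event *overwhelming* if it fails with probability at most $Cm^{-10}$.

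For $d\le m$, the event $\Omega=\{\max_l\|W_l\|\le3\}$ is overwhelming. On $\Omega$, for all $\theta\in\mathcal B_R$ and $\|x\|\le1$, the vectors $\tilde h_l,\tilde u_l,\tilde b_l$ have norm at most $C$, and
$$\|\tilde z_l-z_l\|\le CR/\sqrt m,\qquad\|\nabla f(\theta;x)\|\le C\sqrt m.\tag{2}$$
Along a segment of parameters, $f$ is continuous and piecewise polynomial, and its increment is the integral of $\nabla f$. In particular, $f(\cdot;x)$ is $C\sqrt m$-Lipschitz on $\mathcal B_R$.

The first part of the next lemma, and its sparsity argument, follow Allen-Zhu et al. [20]. The second part provides the entrywise control that AMSGrad needs.

**Lemma 2.** Fix a unit vector $x$. With overwhelming probability, for all $\theta\in\mathcal B_R$:

(i) $\|\nabla f(\theta;x)-\nabla f(\theta_0;x)\|\le C\eta\sqrt m$;

(ii) each $\tilde u_l-u_l$ is the sum of a vector with $\ell_\infty$ norm at most $C/\sqrt m$ and a vector with Euclidean norm at most $C\eta^2$.

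*Proof.* Let $k=\lceil(Rm)^{2/3}\rceil$, so that $k\log m/m\asymp\eta^2$. We use three overwhelming events, together with $\Omega$.

First, given the earlier layers, $z_l$ has independent $N(0,\|h_{l-1}\|^2/m)$ entries. By Bernstein's inequality, $\|h_l\|\ge c$ for all $l$, and at most $Ck$ entries of $z_l$ have modulus below $km^{-3/2}$. By (2), at most $CR^2m^2/k^2\le Ck$ of the other entries change sign. So $\tilde D_l-D_l$ has at most $k'=\lceil Ck\rceil$ nonzero entries, where we take $k'\ge k$.

Second, given $W_1,\dots,W_{L-1}$ of norm at most 3, each entry of $u_l$ is centered Gaussian with variance at most $C/m$. Thus $\|u_l\|_\infty\le C\sqrt{\log m/m}$.

Third, for $l<j<L$ put $M_{lj}=W_{l+1}^\top D_{l+1}\cdots D_{j-1}W_j^\top$. Fix unit vectors $w,w'$. Given $W_1,\dots,W_{j-1}$ of norm at most 3, $w^\top M_{lj}w'$ is centered Gaussian with variance at most $C/m$. Take $1/4$-nets of the unit vectors on each support of size $k'$, with at most $(9m)^{k'}$ points in total. A union bound shows that every submatrix of $M_{lj}$ with at most $k'$ rows and columns has norm at most $C\eta$.

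Now let $n_l=(\tilde D_l-D_l)\tilde u_l$. This vector is $k'$-sparse, and $\tilde b_l-b_l=D_l(\tilde u_l-u_l)+n_l$. Unrolling the backward recursion gives
$$\Big\|\tilde u_l-u_l-\sum_{l<j<L}M_{lj}n_j\Big\|\le CR/\sqrt m .\tag{3}$$
Also $\|n_l\|\le\sqrt{k'}\|u_l\|_\infty+\|\tilde u_l-u_l\|$. Downward induction yields $\|n_l\|+\|\tilde u_l-u_l\|\le C\eta$. With (2), this proves (i).

By (3) and the submatrix bound, the $k$ largest entries of $\tilde u_l-u_l$ have Euclidean norm at most $C\eta^2$. Every other entry has modulus at most $C\eta^2/\sqrt k\le C\eta\sqrt{\log m/m}\le C/\sqrt m$. This proves (ii). ∎

**Lemma 3.** Fix a probability law $\bar\mu$ on the unit ball. With probability at least $1-\omega-C/m$, the event $\Omega$ holds and there are a function $\chi\ge0$ and a vector $\Gamma\ge0$ with
$$\|\chi\|_{\bar\mu}\le C(T^{-1}+m^{-1}),\qquad\|\Gamma\|_1\le C\Lambda m^{3/2},$$
such that, for all $\|x\|\le1$ and $\theta\in\mathcal B_R$,
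$$|f(\theta_0;x)|\le C\sqrt\Lambda+\chi(x),\tag{4}$$
$$\|\nabla f(\theta;x)-\nabla f(\theta_0;x)\|\le C\sqrt m\,(\eta+\chi(x)),\tag{5}$$
$$\big\|(|\nabla f(\theta;x)|-\Gamma)_+\big\|\le C\sqrt m\,(\eta^2+\chi(x)).\tag{6}$$
Absolute values and positive parts of vectors are taken entrywise.

*Proof.* For a large constant $C'$, set $s=C'\sqrt{\Lambda/m}$ and
$$\chi_1(x)=(|f(\theta_0;x)|-s\sqrt m)_++\sum_{l<L}\big(\|(|z_l|-s)_+\|+\|(|u_l|-s)_+\|\big).$$
As above, $f(\theta_0;x)/\sqrt m$ and the entries of $z_l,u_l$ are conditionally Gaussian with variance at most $C/m$. Therefore $\mathbb E[\mathbf 1_\Omega\chi_1(x)^2]\le Ce^{-2\Lambda}\le C\omega/T^2$.

Let $\chi_2(x)$ indicate failure of Lemma 2 at $x/\|x\|$, with $\chi_2(0)=0$, and put $\chi=\chi_1+\chi_2$. Fubini's theorem and Markov's inequality give the bound on $\|\chi\|_{\bar\mu}$. Inequality (4) is immediate. If $\chi_2(x)=1$, then (5) and (6) follow from (2). At $x=0$ the gradient vanishes.

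For all other $x$, Lemma 2 and homogeneity give (5). Moreover, for $1\le l<L$, clipping the entries of $\tilde b_l$ or $\tilde h_l$ at level $C\sqrt{\Lambda/m}$ changes that vector by at most $C(\eta^2+\chi(x))$ in norm. This follows from Lemma 2(ii) and (2). Applying it to the factors of $\sqrt m\,\tilde b_l\tilde h_{l-1}^\top$ proves (6), with $\Gamma$ equal to $C\sqrt\Lambda$ on the first layer, $C\Lambda/\sqrt m$ on the square layers, and $C\sqrt m$ on the last layer. Since $d\le\sqrt m$, we get $\|\Gamma\|_1\le C\Lambda m^{3/2}$. ∎

The next lemma is the AMSGrad regret estimate [10], with momentum handled by summation by parts as in [21, 13].

**Lemma 4.** In the setting of Theorem 1, $\|\theta_{t+1}-\theta_t\|_\infty\le C\alpha_t$, and on every trajectory
$$\sum_{t=1}^T\langle g_t,\theta_t-\theta^*\rangle\le C(a^{-1}+a)Rm^{-3/2}\sqrt T\sum_i\max_{t\le T}|g_{t,i}|.$$

*Proof.* Work in one coordinate. Put $\rho=Rm^{-3/2}$ and $\bar g_t=\max_{j\le t}|g_j|$. Then $|p_t|\le\bar g_t$ and $(1-\beta_2)\bar g_t^2\le\hat v_t\le\bar g_t^2$, which gives the step bound. Since clipping is nonexpansive,
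$$p_t(\theta_t-\theta^*)\le\frac{\sqrt{\hat v_t}}{2\alpha_t}\big[(\theta_t-\theta^*)^2-(\theta_{t+1}-\theta^*)^2\big]+C\alpha_t\bar g_T .$$
The coefficient of the bracket is nondecreasing, so the sum over $t$ is at most $C\bar g_T(\rho^2/\alpha_T+\sum_t\alpha_t)$. Finally, $g_t=p_t+\frac{\beta_1}{1-\beta_1}(p_t-p_{t-1})$, and
$$\sum_{t\le T}(p_t-p_{t-1})(\theta_t-\theta^*)=p_T(\theta_T-\theta^*)+\sum_{t<T}p_t(\theta_t-\theta_{t+1})\le C\bar g_T\Big(\rho+\sum_t\alpha_t\Big).$$
Substitute $\alpha_t=a\rho/\sqrt t$ and sum over coordinates. ∎

**Proof of Theorem 1.** Apply Lemma 3 to the image under $\phi$ of
$$\tfrac12\mu+\tfrac1{2(T+1)}\sum_{t\le T+1}\operatorname{Law}(Y_t),$$
which does not depend on $\theta_0$. Fix $\theta_0$ in the resulting event. Expectations below are over the trajectory. Put $\bar\chi=T^{-1}+m^{-1}$, and note that $RB\bar\chi+R^2\eta^2\le C\mathcal R_T$. We bound
$$S=\frac1T\sum_{t\le T}\mathbb E\langle g_t,\theta_t-\theta^*\rangle$$
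from both sides.

*Upper bound.* Let $\chi_t^+=\chi(Y_t)+\chi(Y_{t+1})$. By (2) and (4), $|\Delta_t|\le CB+\chi_t^+$. By (2) and (6), $|g_t|\le CB\Gamma+e_t$ entrywise, where $e_t\ge0$ and $\|e_t\|\le CB\sqrt m(\eta^2+\chi_t^+)$. There are at most $Lm^2$ coordinates, so Cauchy–Schwarz gives
$$\mathbb E\sum_i\max_t|g_{t,i}|\le CB\|\Gamma\|_1+\sqrt L\,m\Big(\sum_t\mathbb E\|e_t\|^2\Big)^{1/2}\le CBm^{3/2}(\Lambda+\sqrt T\eta^2).$$
Lemma 4 now yields
$$S\le C\mathcal R_T.\tag{7}$$

*Conditional drift.* Let $\varrho_*=A\hat Q_{\theta^*}-r$. By (2) and (4), $|\varrho_*|\le C_1B+\chi+P\chi$ for a constant $C_1$. Let $\varrho$ be $\varrho_*$ clipped to $[-C_1B,C_1B]$, so that $|\varrho_*-\varrho|\le\chi+P\chi$. Define
$$q_t=\hat Q_{\theta_t}-\hat Q_{\theta^*},\qquad N_t=Q_{\theta_t}-\hat Q_{\theta_t},\qquad H_t=A(q_t+N_t)+\varrho .$$
By (2), $\|q_t\|_\infty\le CR$ and $\|H_t\|_\infty\le CB$. By (5), $|N_t|\le CR(\eta+\chi)$.

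Let $\mathcal F_t$ be the history up to $Y_t$, which determines $\theta_t$. Then $\mathbb E[\Delta_t\mid\mathcal F_t]=(H_t+\varrho_*-\varrho)(Y_t)$. The number $\langle\nabla f(\theta_t;\phi(Y_t)),\theta_t-\theta^*\rangle$ is $\mathcal F_t$-measurable and has modulus at most $CR$. By (5), it differs from $q_t(Y_t)$ by at most $C_2R(\eta+\chi(Y_t))$. Therefore
$$\mathbb E[\langle g_t,\theta_t-\theta^*\rangle\mid\mathcal F_t]\ge\Psi_t(Y_t)-CRB(\chi+P\chi)(Y_t),\qquad\Psi_t=H_tq_t-C_2R\eta|H_t|.\tag{8}$$
The expected time average of the subtracted term is at most $CRB\bar\chi$.

*Markov noise.* We use the Poisson equation, as in [22]. By (2) and Lemma 4, $Q_{\theta_t}$ and $\hat Q_{\theta_t}$ change in one step by at most $Cm^{3/2}\alpha_t=CRa/\sqrt t$, uniformly in the input. Hence
$$\|\Psi_t\|_\infty\le CRB,\qquad\|\Psi_{t+1}-\Psi_t\|_\infty\le CRBa/\sqrt t .$$
By Assumption 2, $\Psi_t(Y_t)-\mu(\Psi_t)$ has the same expectation as $G\Psi_t(Y_t)-G\Psi_t(Y_{t+1})$. Summation by parts, together with the trivial bound, gives
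$$\Big|\sum_{t\le T}\mathbb E[\Psi_t(Y_t)-\mu(\Psi_t)]\Big|\le CRB\min\{T,\tau+\tau a\sqrt T\}\le CT\mathcal R_T.\tag{9}$$
The last step uses $\min\{T,\tau\}\le\sqrt{\tau T}\le(a^{-1}+\tau a)\sqrt T$.

*Lower bound.* Stationarity gives $\langle\varrho,q_t\rangle_\mu\ge-CR\bar\chi$. Lemma 1 gives
$$|\langle AN_t,q_t\rangle_\mu|\le\|N_t\|_\mu\sqrt{2\mathcal E(q_t)},\qquad\|H_t\|_\mu\le\sqrt{2\mathcal E(q_t)}+2\|N_t\|_\mu+2\varepsilon(\mathcal C_R).$$
Since $\|N_t\|_\mu^2\le C\mathcal R_T$, Young's inequality yields
$$\mu(\Psi_t)\ge\tfrac12\mathcal E(q_t)-C\mathcal R_T-CR\eta\,\varepsilon(\mathcal C_R).\tag{10}$$
Combine (7)–(10) with $\mathcal E(q_t)\ge(1-\gamma)\|q_t\|_\mu^2$. ∎

**Proof of Theorem 2.** With $e$ as in Lemma 1,
$$\|Q_{\theta_t}-Q^\pi\|_\mu^2\le\tfrac32\|e\|_\mu^2+6\|q_t\|_\mu^2+6\|N_t\|_\mu^2 .$$
Apply Lemma 1, Theorem 1, and Young's inequality for the product $R\eta\,\varepsilon(\mathcal C_R)$. The expected time average is at most
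$$\frac{2\varepsilon(\mathcal C_R)^2}{1-\gamma^2}+\frac{C\mathcal R_T}{1-\gamma}.$$
Theorem 3 gives $\varepsilon(\mathcal C_R)\le\varepsilon(\mathcal B_{c_LR})+CR\eta$, and hence $2\varepsilon(\mathcal C_R)^2\le3\varepsilon(\mathcal B_{c_LR})^2+CR^2\eta^2$. In the centered case with $\|Q^\pi\|_K\le c_LR$, it gives $\varepsilon(\mathcal C_R)\le CR\eta$. ∎

We turn to Theorem 3. The idea is that the activation pattern of the last hidden layer already generates a kernel that dominates $K$. Backpropagation through $W_{L-1}$ spreads this pattern evenly over the neurons of the preceding layer, where bounded weights can recover it. Put
$$J=\tfrac12\kappa_0(\Sigma_{L-2}),\qquad J_1=\tfrac12\kappa_0(\Sigma_{L-3})J,\qquad\iota=\sqrt{(\log m)/m}.$$

**Lemma 5.** For $L\ge4$, the kernels $CJ-K$ and $CJ-J_1$ are positive semidefinite on the unit sphere in every dimension.

*Proof.* Each $\langle x,x'\rangle^n$ is a positive semidefinite kernel, so it suffices to compare Maclaurin coefficients. Chen and Xu [19] prove that the $n$th coefficient of the function (1) is $O(n^{-3/2})$ at each fixed depth. The term $l=L-2$ of (1) is a positive multiple of $\Sigma_{L-3}J_1$, and $\Sigma_{L-3}(0)>0$. So the same upper bound holds for $J_1$.

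It remains to bound the coefficients of $J$ from below. The function $\Sigma_{L-2}$ generates a law on the nonnegative integers with mean 1 and positive mass at 0 and 1. Let $S_j$ be the sum of $j$ independent variables with this law. Write $\kappa_0(t)=\sum_ja_jt^j$, where $a_j\ge cj^{-3/2}$ for odd $j$. Since $\mathbb P(S_{j+1}=n)\ge c\,\mathbb P(S_j=n)$, for every integer $M\ge1$ the $n$th coefficient of $2J$ satisfies
$$\sum_ja_j\mathbb P(S_j=n)\ge c(Mn+1)^{-3/2}\sum_{j\le Mn}\mathbb P(S_j=n).$$
The last sum is positive for every $n$. By the discrete renewal theorem, $\sum_{j\ge0}\mathbb P(S_j=n)\to1$. The terms with $j>Mn$ total at most $2^n\sum_{j>Mn}\Sigma_{L-2}(1/2)^j$, which tends to zero for a large fixed $M$. So the coefficient is at least $c(n+1)^{-3/2}$. ∎

The next lemma uses the Gaussian conditioning argument of Arora et al. [23]. Tracking relative errors of angles gives the rate $\iota$.

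**Lemma 6.** Fix unit inputs $x,x'$, and mark quantities at $x'$ with a prime. With overwhelming probability, the following hold up to an error $C\iota$, for $1\le l<L$ and $E\in\{D_l,D_lD_l'\}$:
$$\langle h_l,h_l'\rangle\simeq2^{-l}\Sigma_l,\qquad\frac{\|h_l\|_1}{\sqrt m}\simeq\frac{2^{-l/2}}{\sqrt\pi},\qquad\frac{\operatorname{tr}D_l}m\simeq\frac12,$$
$$\frac{\operatorname{tr}D_lD_l'}m\simeq\frac{\kappa_0(\Sigma_{l-1})}2,\qquad u_l^\top Eu_l'\simeq\frac{\operatorname{tr}E}m\langle b_{l+1},b_{l+1}'\rangle .$$

*Proof.* Let $t_l$ be the cosine of the angle between $h_l$ and $h_l'$. Put $o=\sqrt2h_l/\|h_{l-1}\|$, and define $o'$ similarly. Given the earlier layers, Bernstein's inequality gives $\|o\|^2=1+O(\iota)$ and
$$\|o\|^2-\|o'\|^2=O(\iota\sqrt{1-t_{l-1}}),\qquad\|o-o'\|^2=2-2\kappa_1(t_{l-1})+O(\iota(1-t_{l-1})).$$
The identity $2\|o\|\|o'\|(1-t_l)=\|o-o'\|^2-(\|o\|-\|o'\|)^2$ then gives
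$$t_l=\kappa_1(t_{l-1})+O(\iota(1-t_{l-1})).$$
The function $\kappa_1$ is 1-Lipschitz and satisfies $(1-t)/2\le1-\kappa_1(t)\le1-t$. By induction, $|t_l-\Sigma_l|\le C\iota(1-\Sigma_l)$. For $l\ge1$ both numbers lie in $[0,1]$, where $\kappa_0(t)$ is a Lipschitz function of $\sqrt{1-t}$. Hence $|\kappa_0(t_l)-\kappa_0(\Sigma_l)|\le C\iota$. The first four estimates now follow from Bernstein's inequality, conditionally on the earlier layers.

For $l=L-1$, the last estimate is Bernstein's inequality in $W_L$. For $l<L-1$, let $\Pi$ project onto the span of $h_l,h_l'$. Take an independent copy $W^\sharp$ of $W_{l+1}$ and set $\bar W=W^\sharp\Pi+W_{l+1}(I-\Pi)$. Given the first $l$ layers, $\bar W$ has independent $N(0,1/m)$ entries. It is also independent of $b_{l+1},b_{l+1}'$, which depend on $W_{l+1}$ only through $W_{l+1}\Pi$. Bernstein's inequality therefore proves the estimate with $\bar W^\top b_{l+1},\bar W^\top b'_{l+1}$ in place of $u_l,u_l'$. Finally,
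$$u_l-\bar W^\top b_{l+1}=\Pi u_l-\Pi W^{\sharp\top}b_{l+1}.$$
Each term on the right is conditionally a centered Gaussian vector in at most two dimensions, with covariance of norm at most $C/m$. For the first, condition on $W_1,\dots,W_{L-1}$, and for the second, on $\theta_0$. Both are thus $O(\iota)$, and the same holds at $x'$. ∎

**Proof of Theorem 3.** All functions involved are positively homogeneous. Weight the law of $x$ by $\|x\|^2$, project it to the sphere and normalize it. This can only increase their norms, and the case $x=0$ almost surely is trivial. So assume that $\mu$ is a law on the unit sphere, and regard kernels as operators on $L^2(\mu)$.

*Step 1: operator estimates.* By Lemma 6, Fubini's theorem and Markov's inequality, with probability $1-C/m$ the exceptional pairs $(x,x')$ have measure at most $1/m$. On $\Omega$, all the kernels below are bounded by $C$. Hence, up to $C\iota$ in Hilbert–Schmidt norm,
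$$\begin{aligned}m^{-1}\langle\nabla f,\nabla f'\rangle&\simeq K,&m^{-1}\operatorname{tr}D_{L-1}D_{L-1}'&\simeq J,\\ \langle b_{L-2},b_{L-2}'\rangle&\simeq J_1,&\langle b_{L-2},u_{L-2}'\rangle&\simeq J/2.\end{aligned}\tag{11}$$
Gradients in this proof are taken at $\theta_0$. Likewise, $\|h_{L-3}\|_1/\sqrt m$ is within $C\iota$ of a positive constant in $L^2(\mu)$.

*Step 2: spreading.* Let $\delta\in(0,1)$ be a constant to be chosen. Until then, $C$ does not depend on $\delta$. Put $\lambda=10\iota/\delta$, which is at most 1 for large $m$. Let $V$ be the span of the eigenfunctions of $J$ with eigenvalue at least $\lambda$. Since $\operatorname{tr}J=1/2$, we have $\dim V\le1/\lambda$. Let $\mathbb S=\{\psi\in V:\langle\psi,J\psi\rangle_\mu=1\}$. Define
$$\xi(\psi)=\int\psi\,u_{L-2}\,d\mu,\qquad\|\xi\|_*=\inf_{\xi=\xi'+\xi''}\big(\delta^2\sqrt m\,\|\xi'\|_\infty+\|\xi''\|\big).$$
We claim that, with probability $1-C/m$,
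$$\sup_{\psi\in\mathbb S}\|\xi(\psi)\|_*\le C\delta.\tag{12}$$

Write $W=W_{L-1}$. Condition on $W_1,\dots,W_{L-1}$ such that $\|W\|\le3$, the trace estimate in (11) holds, and $\max_j\sum_iW_{ji}^4\le C/m$. The last event is overwhelming, by Gaussian concentration for the $\ell_4$ norm of each row. For $\psi\in\mathbb S$,
$$\xi(\psi)=W^\top\operatorname{diag}(\zeta)W_L^\top,\qquad\zeta_j=\int\psi\,(D_{L-1})_{jj}\,d\mu .$$
Here $\|\zeta\|_\infty\le\|\psi\|_\mu\le\lambda^{-1/2}$ and $\|\zeta\|^2/m\le1+C\iota/\lambda\le C$. Taking expectations in $W_L$ and using Cauchy–Schwarz,
$$\mathbb E\|\xi\|_4^4=3\sum_i\Big(\sum_jW_{ji}^2\frac{\zeta_j^2}m\Big)^2\le3\Big(\frac{\|\zeta\|^2}m\Big)^2\max_j\sum_iW_{ji}^4\le\frac Cm .$$
Split the entries of $\xi$ according to whether their modulus exceeds $1/(\delta\sqrt m)$. This gives $\|\xi\|_*\le\delta+\delta\sqrt m\|\xi\|_4^2$, so $\mathbb E\|\xi\|_*\le C\delta$.

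As a function of the standard Gaussian vector $\sqrt mW_L$, the norm $\|\xi\|_*$ is $3/\sqrt{\lambda m}$-Lipschitz. It exceeds its mean by $\delta$ with probability at most $\exp(-\delta^2\lambda m/18)\le m^{-5/\lambda}$. The sphere $\mathbb S$ has a $1/2$-net, in its own norm, of size at most $5^{1/\lambda}$. The supremum of a seminorm on $\mathbb S$ is at most twice its maximum on this net. A union bound proves (12).

*Step 3: an $\ell_1$ lower bound.* Let $\|\nu\|_\mu=1$, $s=\langle\nu,J\nu\rangle_\mu^{1/2}$ and $w=\int\nu\,b_{L-2}\,d\mu$. By (11) and Lemma 5, $\|w\|\le C(s+\sqrt\iota)$.

Suppose $s>\sqrt\lambda$. Normalizing the projection of $\nu$ onto $V$ gives $\psi\in\mathbb S$ with $\langle\nu,J\psi\rangle_\mu\ge s-\sqrt\lambda$. By (11) and (12),
$$\frac s2-C\sqrt\lambda\le\langle w,\xi(\psi)\rangle\le\frac{C\|w\|_1}{\delta\sqrt m}+C\delta(s+\sqrt\iota).$$
Now fix $\delta$ so that the last coefficient $C\delta$ is at most $1/4$. We obtain $s\le C\|w\|_1/\sqrt m+C\sqrt\iota$, which also holds when $s\le\sqrt\lambda$.

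Since $L\ge4$, the vector $h_{L-3}$ has $m$ nonnegative entries. Test the block $W_{L-2}$ of the gradient against the matrix $\operatorname{sign}(w)\mathbf 1^\top$. This gives
$$m^{-3/2}\Big\|\int\nu\nabla f\,d\mu\Big\|_1\ge\int\nu\,\frac{\|h_{L-3}\|_1}{\sqrt m}\,\frac{\langle b_{L-2},\operatorname{sign}w\rangle}{\sqrt m}\,d\mu\ge\frac{c\|w\|_1}{\sqrt m}-C\iota\ge c's-C\sqrt\iota,\tag{13}$$
where $c'>0$ depends only on $L$. The bound holds simultaneously for all unit $\nu$.

*Step 4: separation.* Let $q'$ be the point nearest to $q$ in the compact convex set $\{\hat Q_\theta-Q_{\theta_0}:\theta\in\mathcal C_R\}$. If $q'\ne q$, take $\nu=(q-q')/\|q-q'\|_\mu$. Then $q'$ maximizes $\langle\nu,\cdot\rangle_\mu$ on this set, so
$$\|q-q'\|_\mu=\langle\nu,q\rangle_\mu-Rm^{-3/2}\Big\|\int\nu\nabla f\,d\mu\Big\|_1 .$$
For both kinds of $q$, Cauchy–Schwarz, (11) and Lemma 5 give $\langle\nu,q\rangle_\mu\le Cc_LR(s+\sqrt\iota)$. Choose $c_L$ with $Cc_L\le c'$. By (13), $\|q-q'\|_\mu\le CR\sqrt\iota$. ∎

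**Proof of Theorem 4.** In this proof constants may depend on $R$, and $o(1)$ refers to $m\to\infty$, uniformly in $\alpha$ and $T\le m^{1/4}$. Take $d=1$, $x=1$ and $s=2^{(1-L)/2}R$. Choose $\gamma$ with $(1-\gamma)(L+1)s\le1/4$. Let the rewards be independent signs with mean $(1-\gamma)(L-\frac12)s$. Then $Q^\pi=(L-\frac12)s$ and $\mathbb P(r_t=-1)\ge1/4$.

By Lemma 6, as $\theta$ ranges over $\mathcal B_R$, each layer's contribution to $\hat Q_\theta-Q_{\theta_0}$ ranges over an interval with endpoints $\pm(s+o(1))$. By Lemma 2 with radius $\max\{R,1\}$, we have $Q_\theta-\hat Q_\theta=o(1)$ uniformly. Lemma 2(ii), (2) and Gaussian tails also give $\|\tilde b_2\|_\infty\le Cm^{-1/3}\log m$ and $\|\tilde h_1\|_\infty\le C\iota$. These events are overwhelming.

Intersect them with $\{|Q_{\theta_0}|\le s/8\}$, whose probability is bounded below. Then $\varepsilon(\mathcal B_R)=0$ and $|\Delta_t|\le5/4$, and $\Delta_t\ge3/4$ whenever $r_t=-1$. Let $c_1$ be a small constant.

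*Small steps: $\alpha\sqrt T\le c_1/m$.* The weighted projection onto $\mathcal B_R$ never increases a coordinate's distance from its initial value. Otherwise, restoring that coordinate would preserve feasibility and lower the objective. Since $|p_{t,i}|\le C\hat v_{t,i}^{1/2}$, every coordinate stays within $C\alpha\sqrt T$ of its initial value. For small $c_1$, the last layer therefore moves by at most $R/(8\sqrt m)$ in norm. Thus $\hat Q_{\theta_t}\le Q^\pi-s/4+o(1)$ for all $t\le T$.

*Large steps: $\alpha\sqrt T>c_1/m$.* Now $\alpha_t\ge c_1/(mT)$ for $t\le T$. Step 4 of the algorithm separates over layers. On the block $W_2$, we have $\hat v_{t,i}^{1/2}\le Cm^{-1/3}\log^{3/2}m$. The quadratic term for this block is therefore at most $CTm^{-1/3}\log^{3/2}m=o(1)$ throughout the ball. By Lemma 2,
$$\|p_t-\bar\Delta_t\nabla f(\theta_0;1)\|=o(\sqrt m),\qquad\bar\Delta_t=(1-\beta_1)\sum_{i\le t}\beta_1^{t-i}\Delta_i .$$
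Fix $j\ge1$ with $\beta_1^j\le1/4$. For $t\ge j$, the last $j$ rewards all equal $-1$ with probability at least $4^{-j}$, and then $\bar\Delta_t\ge1/4$. On that event, the block $W_2$ of $\theta_{t+1}$ minimizes its contribution up to $o(1)$. That contribution is $-s+o(1)$, so $\hat Q_{\theta_{t+1}}\le Q^\pi-s$. Also $\hat Q_{\theta_1}\le Q^\pi-s$, which covers $T\le2j$.

In both cases the average squared error is bounded below by a constant. The same follows for $Q_{\theta_t}$. ∎

We close the section with two sharpness statements.

*The exponent of $T$ in Theorem 2 is optimal among bounds independent of $d$.* Take $d=\lceil\sqrt T\rceil$ and independent inputs uniform on the signed coordinate vectors. Let the rewards be signs with mean $\langle w,x\rangle$, where $w\in\{\pm c/\sqrt d\}^d$. Then Assumption 2 holds with $\tau=1$, and $Q^\pi(x)=\langle w,x\rangle$. Since the linear coefficient of $K$ is positive, $\|Q^\pi\|_K\le c_L$ for small $c$. The data laws for two vectors $w$ differing in one sign have Kullback–Leibler divergence at most $Cc^2T/d^2\le Cc^2$. By Assouad's lemma, every estimator has worst-case mean squared error at least a constant times $1/d\asymp T^{-1/2}$.

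*Theorem 3 fails at depth three.* Take $L=3$, $d=2$, and $\mu$ uniform on two unit inputs at a small angle $\vartheta$. For large $m$, Lemma 6 gives $\|h_1-h_1'\|_1\le C\vartheta\sqrt m$, and $D_2,D_2'$ differ in at most $C\vartheta m$ places. These places are independent of $W_3$, so $\|b_2-b_2'\|_1\le C\vartheta\sqrt m$ with high probability. Hence $\|\nabla f-\nabla f'\|_1\le C(\vartheta m^{3/2}+m)$, and tangent functions from the cube separate the two inputs by at most $CR(\vartheta+m^{-1/2})$. In contrast, $K(1)-K(\cos\vartheta)\ge c\vartheta$, so any ball of radius proportional to $R$ achieves a separation of order $R\sqrt\vartheta$.

## 5. Conclusion

With entrywise clipping as its projection, NTD-AMSGrad evaluates a policy from one Markov trajectory with squared error $\tilde O(T^{-1/2}+m^{-1/3})$, plus the approximation term of the usual Frobenius ball. Widening the network no longer slows the guarantee, whereas on the ball the slowdown is provable.

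The results concern time-averaged errors at fixed depth, and we have not tracked how the constants depend on $L$. They also leave open whether projection onto a ball larger than the comparison ball by a constant factor gives a width-independent value bound.
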